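# Safe Grid Search: a Short Proof of the Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized estimators are usually tuned on a grid. The safe grid search of Ndiaye, Le, Fercoq, Salmon and Takeuchi builds one that approximates the whole regularization path within $\epsilon$. Their main theorem bounds its size, with separate estimates for uniformly convex and for generalized self-concordant losses. We give one short proof for both. An elementary exchange inequality, used twice, confines the dual points to the gradient image of a sublevel set of the loss, and it remains to count the steps. No smoothness or self-concordance estimate enters this argument. The algorithm, its stopping rule and the rates are unchanged. The constants are no larger, and they have closed-form bounds for logistic regression.

## 1 Introduction

Many estimators minimize a loss $f$ plus $\lambda$ times a penalty $\Omega$, and $\lambda$ is selected by comparing solutions over a range. The exact solution path can have exponentially many pieces, so one settles for a finite set containing an $\epsilon$-solution for every $\lambda$.

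Sets of size $O(1/\epsilon)$ were built by Giesen et al. (2010). The size $O(1/\sqrt\epsilon)$ was reached by Mairal & Yu (2012) for the Lasso, and by Giesen et al. (2012) for concavely parameterized problems. Ndiaye et al. (2019), abbreviated NLFST below, choose each step from a bound on the duality gap. Their Proposition 6 controls the number of steps. Later work uses the same gap bounds to reach a single target parameter (Ndiaye & Takeuchi, 2021), or studies other schemes for the ridge penalty (Zhu & Liu, 2021).

The only proof of that proposition known to us is the original one. It first shows that the loss is almost monotone along the grid, and then goes through three more stages:

- It bounds the norms of the dual points through the conjugate of the modulus of smoothness (Lemmas 8, 9 and 3 there).
- In the self-concordant case, it derives a second, implicit constraint from a lower Taylor bound of Sun & Tran-Dinh (2019).
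- It combines the two constraints by a compactness argument, which fails for some losses (Example 1).

**Contributions.** We remove these three stages by one observation: *shrinking a gradient is itself a move down a regularization path, for a linear penalty.* The inequality that controls the primal iterates therefore also controls the dual points, in every geometry at once. The complete proof is in Appendix A.1. The rest of the Appendix evaluates the constants and gives two examples.

The exchange inequality is classical in penalty methods (Fiacco & McCormick, 1968). Its first use below is Lemma 7 of NLFST, who also count steps on a logarithmic scale. What we add is its second use and the resulting shortcut.

**Notation.** We write $f^*$ for the conjugate of $f$ and $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$. For a nondecreasing function $\phi$ on $[0,\infty)$, we set $\phi^{-1}(r)=\sup\{\tau:\phi(\tau)\le r\}$ and $\phi^*(a)=\sup_{\tau\ge0}(a\tau-\phi(\tau))$.

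## 2 Problem setup

Let $X\in\mathbb R^{n\times p}$ and let $\Omega$ be proper, closed and convex. For $0<\lambda_{\min}\le\lambda\le\lambda_{\max}$, we assume that there is a solution
$$\hat\beta^{(\lambda)}\in\arg\min_\beta P_\lambda(\beta),\qquad P_\lambda(\beta)=f(X\beta)+\lambda\Omega(\beta).$$

**Definition 1.** An *$\epsilon$-path* is a set that contains, for each $\lambda$ in the range, some $\beta$ with $P_\lambda(\beta)-\min P_\lambda\le\epsilon$.

By weak duality, $P_\lambda(\beta)-\min P_\lambda$ is at most the gap
$$\mathcal G_\lambda(\beta,\theta)=f(X\beta)+f^*(-\lambda\theta)+\lambda\big(\Omega(\beta)+\Omega^*(X^\top\theta)\big).$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex, with $\inf f=0$. This covers both classes of NLFST, whose Hessians are positive definite in the self-concordant case and whose proof uses the same normalization.

We need two standard facts (Rockafellar, 1970, Theorems 26.5 and 6.1). First, $\nabla f$ is a homeomorphism from $\mathbb R^n$ onto $D=\operatorname{int}\operatorname{dom}f^*$, with inverse $\nabla f^*$. Second, since $f^*(0)=0$ is finite, $sD\subset D$ for $0<s\le1$.

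## 3 Bounds and approximation path

### 3.1 Preliminaries

At a grid point $\lambda_t$, the solver returns $\beta_t$. The dual point $\theta_t$ is obtained by gradient rescaling, of which we only retain that
$$\zeta_t:=-\lambda_t\theta_t=s_t\nabla f(X\beta_t)\in D,\qquad s_t\in[0,1].\tag{1}$$
Put $\mathcal G_t=\mathcal G_{\lambda_t}(\beta_t,\theta_t)$ and $\Delta_t=f(X\beta_t)-f(\nabla f^*(\zeta_t))$, and let
$$E(\zeta,\rho)=f^*((1-\rho)\zeta)-f^*(\zeta)+\rho\langle\nabla f^*(\zeta),\zeta\rangle .$$
Fenchel's equality reads $E(\zeta,1)=f(\nabla f^*(\zeta))$. Expanding the definitions then gives
$$\mathcal G_{(1-\rho)\lambda_t}(\beta_t,\theta_t)=(1-\rho)\mathcal G_t+\rho\Delta_t+E(\zeta_t,\rho).$$
Any majorant $V$ of $E$ thus bounds this gap by
$$Q_t(\rho)=(1-\rho)\mathcal G_t+\rho\Delta_t+V(\zeta_t,\rho).$$
We consider the two choices of $V$ made by NLFST, and a third one. In the last two we assume that $f^*$ is $\mathcal C^2$ on $D$, and set
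$$N(\zeta)=\langle\nabla^2f^*(\zeta)\zeta,\zeta\rangle^{1/2}.$$
For $\zeta=\nabla f(z)$, this is the Newton decrement of $f$ at $z$ (Nesterov & Nemirovskii, 1994).

**(U) Uniformly convex case.** Here $V(\zeta,\rho)=\mathcal V_{f^*}(\rho\|\zeta\|_*)$. The modulus of smoothness $\mathcal V_{f^*}$ of $f^*$ is nondecreasing and tends to $0$ at $0$.

**(S) Generalized self-concordant case.** Given $M\ge0$ and $\nu\ge2$, take
$$V(\zeta,\rho)=w_\nu(\rho\,d_\nu(\zeta))\,\rho^2N(\zeta)^2 .$$
For $\nu=2$, we have $d_2(\zeta)=M\|\zeta\|_2$ and $w_2(\tau)=\int_0^1(1-s)e^{s\tau}ds$. For $\nu>2$,
$$d_\nu(\zeta)=\big(\tfrac\nu2-1\big)M\|\zeta\|_2^{3-\nu}N(\zeta)^{\nu-2},\qquad w_\nu(\tau)=\int_0^1\frac{(1-s)\,ds}{(1-s\tau)^{2/(\nu-2)}},$$
with $d_\nu(0)=0$ and $w_\nu=+\infty$ on $[1,\infty)$. The function $w_\nu$ is positive, nondecreasing and continuous at $0$, with $w_\nu(0)=1/2$. Fix $a_\nu>0$ such that $w_\nu\le1$ on $[0,a_\nu)$.

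When $f^*$ is $(M,\nu)$-generalized self-concordant on $D$, Proposition 10 of Sun & Tran-Dinh (2019) gives
$$w_\nu(-\rho\,d_\nu(\zeta))\,\rho^2N(\zeta)^2\le E(\zeta,\rho)\le V(\zeta,\rho),\qquad 0\le\rho<1.\tag{2}$$
This explains the choice of $V$. We will use (2) only to compare our constants with those of NLFST.

**(E) Exact gap.** Here $V=E$. This choice applies whenever $f$ is $\mathcal C^2$ with positive definite Hessian. In particular, it applies when self-concordance is assumed of $f$ rather than of $f^*$.

### 3.2 Discretization strategies

Let $\rho_t=\sup\{\rho\ge0:Q_t(\rho)\le\epsilon\}$. We consider any grid
$$\lambda_{\max}=\lambda_0>\dots>\lambda_T\ge\lambda_{\min},\qquad \lambda_{t+1}\le(1-\rho_t)\lambda_t .\tag{3}$$
Equality gives the adaptive unilateral strategy of NLFST. Their adaptive bilateral strategy takes longer steps and is covered too. As in their theorem, we assume
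$$\max(\mathcal G_t,\Delta_t)\le\epsilon_c<\epsilon\quad\text{for all }t,\tag{4}$$
so that $\rho_t>0$. We set
$$L=\log\frac{\lambda_{\max}}{\lambda_{\min}},\qquad\delta=\epsilon-\epsilon_c,\qquad R=f(X\beta_0)+\frac{2\epsilon_c}{\rho_0}.$$

### 3.3 The previous bound and its limitations

Suppose that $f$ is uniformly smooth with modulus $\mathcal V_f$, so that $f(z+u)\le f(z)+\langle\nabla f(z),u\rangle+\mathcal V_f(\|u\|)$. Proposition 6 of NLFST, with the constants of their appendix, reads
$$T\le \frac{L\,\widetilde R_0}{\mathcal V_{f^*}^{-1}(\delta)}\ \text{ in case (U)},\qquad T\le\frac{L\,C_f}{\sqrt\delta}\ \text{ in case (S)}.\tag{5}$$
Here $\widetilde R_0=(\mathcal V_f^*)^{-1}(R)$ and $C_f^2=(R+\epsilon_c)/w_\nu(-B_f)$, where
$$B_f=\sup\big\{d_\nu(\zeta):\ w_\nu(-d_\nu(\zeta))N(\zeta)^2\le R+\epsilon_c,\ \|\zeta\|_*\le\widetilde R_0\big\}.$$
The proposition adds that its constant bounds the dual points along the path and converges as $\epsilon_c\to0$. Four points must be made precise for any proof to be possible.

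1. As in the original proof, $T$ counts full steps. With $\lambda_0$ and a last step truncated at $\lambda_{\min}$, the grid has at most $T+2$ points. Some rounding is unavoidable, since the bounds in (5) vanish with $L$.
2. In case (S), the original proof assumes $\rho\,d_\nu(\zeta_t)\le a_\nu$ for the step $\rho$ that it certifies. The statement omits this proviso, which cannot be dropped (Example 1).
3. $B_f$, and with it $C_f$, can be infinite. A finite constant may then have to depend on $\lambda_{\min}$ (Example 1).
4. The rate $\epsilon^{-1/d}$ in their abstract comes from (5) when $\mathcal V_{f^*}(\tau)\propto\tau^d$. It is false if $d>2$ is read as the order of uniform convexity of $f$ (Example 2).

### 3.4 Complexity and regularity

The whole analysis takes place in the set
$$K=\{\nabla f(z):f(z)\le R\}.$$
We assume (1), (3) and (4) from now on. All proofs are in the Appendix.

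**Lemma 1 (Location of the dual points).** *For all $t$ and all $s\in(0,1]$, we have $s\zeta_t\in K$.*

Hence the three constants
$$A=\sup_{\zeta\in K}\|\zeta\|_*,\qquad B=\sup_{\zeta\in K}d_\nu(\zeta),\qquad C=\sup_{\zeta\in K}N(\zeta)$$
bound the corresponding quantities along the path.

**Proposition 1 (Complexity of the approximation path).**
$$T\le L\times\begin{cases}A/\mathcal V_{f^*}^{-1}(\delta)&\text{in case (U)},\\[2pt] \max\big(C/\sqrt\delta,\ B/a_\nu\big)&\text{in case (S)},\\[2pt] C/\sqrt{2\delta}&\text{in case (E)}.\end{cases}$$
*In case (S), $B$ may be replaced by $\max_t d_\nu(\zeta_t)$.*

These bounds hold for every $\delta>0$ and do not require uniform smoothness. For $\delta\le1$, the second is at most $L\max(C,B/a_\nu)/\sqrt\delta$. They contain the original theorem, constants included.

**Corollary 1.** *If $f$ is uniformly smooth, then $A\le\widetilde R_0$. If moreover $f^*$ is $(M,\nu)$-generalized self-concordant, then $B\le B_f$ and $C\le C_f$. Hence (5) holds, in case (S) under the original proviso for $\rho=\sqrt\delta/C_f$.*

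It remains to check that the constants are finite and have a limit.

**Proposition 2 (Size of the constants).**

*(a) If $f$ has a minimizer, for instance if it is uniformly convex, then $A$, $B$ and $C$ are finite.*

*(b) For the logistic loss, with $(M,\nu)=(1,4)$ as in NLFST, we have $C^2\le e^R-1$ and $B\le\sqrt n\,e^R$.*

*(c) For any $f$, Proposition 1 also holds with constants that may depend on the problem and its range, but not on $\epsilon$. They are finite for small $\epsilon_c$ and converge as $\epsilon_c\to0$. Moreover, for fixed $\epsilon$, $R$ tends to $f(X\hat\beta^{(\lambda_0)})$, so $\widetilde R_0$ and the bounds in (b) converge too.*

By (c), the rate $O(1/\sqrt\delta)$ holds on every fixed range, even when $C_f$ is infinite.

## 4 Conclusion

The complexity of safe grid search rests on one fact: weakening a penalty cannot increase the loss, up to optimization error. Applied to $\Omega$ and then to a linear penalty, it locates all the dual points. The regularity of the loss serves to choose the majorant $V$ and to evaluate the constants.

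## A Appendix

### A.1 Proof of the complexity bound

**Proof of Lemma 1.** Let $0\le q<1$. Suppose that $u$ minimizes $F+H$ and $u'$ minimizes $F+qH$, both within $\eta$. Then
$$F(u')+qH(u')\le F(u)+qH(u)+\eta,\qquad F(u)+H(u)\le F(u')+H(u')+\eta .$$
Adding $q$ times the second inequality to the first cancels $H$ and gives
$$F(u')\le F(u)+\frac{2\eta}{1-q}.\tag{6}$$

For $t\ge1$, take $F=f\circ X$, $H=\lambda_0\Omega$, $\eta=\epsilon_c$ and $q=\lambda_t/\lambda_0\le1-\rho_0$. Then (6) gives $f(X\beta_t)\le R$, which is also true for $t=0$.

Now take $F=f$, $H=-\langle g,\cdot\rangle$ with $g=\nabla f(X\beta_t)$, and $\eta=0$. If $qg\in D$, the two minimizers are $X\beta_t$ and $\nabla f^*(qg)$. So (6) gives
$$f(\nabla f^*(qg))\le f(X\beta_t)\le R,$$
which is also true for $q=1$. Thus $qg\in K$. By (1), every $s\zeta_t$ has this form. ∎

**Proof of Proposition 1.** Write the claimed bound as $T\le L/h_*$. If $h_*=0$, there is nothing to prove. Otherwise take $0<h<h_*$ and put $\rho=1-e^{-h}$, so that $0<\rho<\min(1,h)$. Lemma 1 gives $V(\zeta_t,\rho)\le\delta$ in each case:

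- In case (U), we have $\rho\|\zeta_t\|_*\le hA<\mathcal V_{f^*}^{-1}(\delta)$.
- In case (S), we have $\rho\,d_\nu(\zeta_t)\le hB<a_\nu$, so $V(\zeta_t,\rho)\le h^2C^2\le\delta$.
- In case (E), Taylor's formula for $s\mapsto f^*(s\zeta_t)$ gives
$$E(\zeta_t,\rho)=\int_{e^{-h}}^1(s-e^{-h})\frac{N(s\zeta_t)^2}{s^2}\,ds\le C^2(e^{-h}-1+h)\le\frac{C^2h^2}2\le\delta .$$

By (4), it follows that $Q_t(\rho)\le\epsilon_c+\delta=\epsilon$. Hence $\rho_t\ge\rho$ and $\lambda_{t+1}\le e^{-h}\lambda_t$. Therefore $\lambda_{\min}\le e^{-Th}\lambda_{\max}$, that is, $T\le L/h$. Let $h$ tend to $h_*$. ∎

### A.2 Proof of the bounds on the constants

**Proof of Corollary 1.** We check that $K$ satisfies the two constraints used by NLFST. Let $\zeta=\nabla f(z)$ with $f(z)\le R$, and choose a unit vector $u$ with $\langle\zeta,u\rangle=\|\zeta\|_*$. For all $\tau\ge0$,
$$0\le f(z-\tau u)\le R-\tau\|\zeta\|_*+\mathcal V_f(\tau).$$
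So $\mathcal V_f^*(\|\zeta\|_*)\le R$, and $\|\zeta\|_*\le\widetilde R_0$.

By convexity, $E(\zeta,\rho)\le\rho E(\zeta,1)=\rho f(z)\le R$ for $0\le\rho<1$. Letting $\rho\to1$ in (2) gives $w_\nu(-d_\nu(\zeta))N(\zeta)^2\le R$. Hence $d_\nu(\zeta)\le B_f$ and $N(\zeta)^2\le R/w_\nu(-B_f)\le C_f^2$.

Finally, the proviso says that $\max_t d_\nu(\zeta_t)/a_\nu\le C_f/\sqrt\delta$. So (5) follows from Proposition 1. ∎

**Proof of Proposition 2.** The functions $\|\cdot\|_*$, $N$ and $d_\nu$ are bounded on compact subsets of $D$. For $d_\nu$, use $N(\zeta)\le\|\nabla^2f^*(\zeta)\|^{1/2}\|\zeta\|_2$.

*(a)* A finite convex function with a unique minimizer has compact sublevel sets (Rockafellar, 1970, Corollary 8.7.1). So $K$ is compact. If $f$ is uniformly convex with modulus $\mathcal U$, then $sD\subset D$ provides a point $z$ with $\|\nabla f(z)\|_*<\mathcal U(1)$. Then $f>f(z)$ on the unit sphere around $z$, so $f$ has a minimizer.

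*(b)* Write $f_i=\log(1+e^{z_i})-y_iz_i\ge0$ with $y_i\in\{0,1\}$, and let $\zeta=\nabla f(z)\in K$. Then $|\zeta_i|=1-e^{-f_i}$ and $f_i''=|\zeta_i|e^{-f_i}$. Therefore
$$N(\zeta)^2=\sum_i|\zeta_i|e^{f_i}=\sum_i(e^{f_i}-1)\le e^{\sum_if_i}-1\le e^R-1 .$$
The first equality also gives $d_4(\zeta)=N(\zeta)^2/\|\zeta\|_2\le\sqrt n\,e^R$.

*(c)* Let $\mu_k\to\lambda$ within the range, and let $(\beta_k,\zeta_k)$ be any pairs of the form (1) with gaps $\eta_k\to0$ at $\mu_k$. Put $x_k=X\beta_k$, $\hat x=X\hat\beta^{(\lambda)}$ and $\hat g=\nabla f(\hat x)$. We first show that $x_k\to\hat x$ and $\zeta_k\to\hat g$.

Optimality at $\lambda$ gives $\lambda(\Omega(\beta_k)-\Omega(\hat\beta^{(\lambda)}))\ge-\langle\hat g,x_k-\hat x\rangle$. Combined with $P_{\mu_k}(\beta_k)\le P_{\mu_k}(\hat\beta^{(\lambda)})+\eta_k$, this yields $\phi_k(x_k)\le\eta_k$, where
$$\phi_k(x)=f(x)-f(\hat x)-\tfrac{\mu_k}{\lambda}\langle\hat g,x-\hat x\rangle .$$
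Fix a sphere centered at $\hat x$. By strict convexity, there is $c>0$ with $\phi_k\ge c$ on it for large $k$. Since $\phi_k$ is convex and vanishes at $\hat x$, the same holds outside the sphere. Hence $x_k\to\hat x$.

By (1), the $\zeta_k$ are then bounded. The Fenchel–Young inequality for $\Omega$ gives $f(x_k)+f^*(\zeta_k)-\langle\zeta_k,x_k\rangle\le\eta_k$. Since $f^*$ is lower semicontinuous, every cluster point of $\zeta_k$ equals $\hat g$.

The range is compact, so $\nabla f^*(\zeta)$ is bounded over all dual points with a small enough gap. These points therefore lie in one compact subset of $D$. For small $\epsilon_c$, the same is true of
$$Z(\epsilon_c)=\{s\zeta:\ e^{-L-1}\le s\le1,\ \zeta\text{ of the form (1), with gap at most }\epsilon_c\text{ at some }\lambda\text{ in the range}\}.$$
The proof of Proposition 1 works with $Z(\epsilon_c)$ in place of $K$. Indeed, only values $h\le L+1$ are needed, because $h=L+1$ already forces $T=0$. The suprema over $Z(\epsilon_c)$ do not depend on $\epsilon$. They are monotone in $\epsilon_c$, so they converge.

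For fixed $\epsilon$, that proof also keeps $\rho_0$ away from $0$ as $\epsilon_c\to0$. Hence $R\to f(X\hat\beta^{(\lambda_0)})$. Finally, $\widetilde R_0=\inf_{\tau>0}(R+\mathcal V_f(\tau))/\tau$ is concave, nondecreasing and upper semicontinuous in $R\ge0$, hence continuous. ∎

### A.3 Examples for Section 3.3

In both examples, $n=p=1$, $X=1$ and $\Omega=|\cdot|$.

**Example 1.** Let $f(x)=x+\sqrt{1+x^2}$, so that $f^*(\zeta)=-\sqrt{\zeta(2-\zeta)}$. Differentiation gives
$$0<f''\le1,\qquad|f'''|\le\tfrac32f'',\qquad|(f^*)'''|\le\tfrac32\big((f^*)''\big)^2 .$$
Thus $f$ is smooth and generalized self-concordant, and case (S) applies with $(M,\nu)=(3/2,4)$.

Run the unilateral strategy from $\lambda_{\max}=1$ with exact solutions. Then $\zeta_t=\lambda_t$, and for every $\epsilon$,
$$\rho_t\le\frac1{d_4(\lambda_t)}=\frac23\sqrt{\lambda_t(2-\lambda_t)^3}\le\min\Big(\frac{\sqrt3}2,\ 2\sqrt{\lambda_t}\Big).$$
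For $\lambda_{\min}\le1/8$, the first bound gives $T\ge1$ for all $\epsilon$. So no finite constant gives $T\le\mathrm{const}/\sqrt\delta$ for all $\delta$. The second bound gives $T/L\to\infty$ as $\lambda_{\min}\to0$, so no finite constant serves all ranges. Finally, $d_4$ is unbounded on $K=(0,1]$, so $B_f=\infty$.

**Example 2.** The loss $f(x)=|x-1|^d/d$ is uniformly convex of order $d\ge2$. On $[1/4,1/2]$, the value
$$\min P_\lambda=\lambda-\tfrac{d-1}d\,\lambda^{d/(d-1)}$$
is strongly concave in $\lambda$. For each $\beta$, the function $\lambda\mapsto P_\lambda(\beta)-\min P_\lambda$ is therefore nonnegative and strongly convex, with a modulus independent of $\beta$. It is at most $\epsilon$ only on an interval of length $O(\sqrt\epsilon)$. Every $\epsilon$-path thus has at least $c/\sqrt\epsilon$ points for some $c>0$, as in the lower bound of Giesen et al. (2012).
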